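# Minimax rates for the covariance of Lévy processes with completely dependent jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rates for the Brownian covariance of a multi-dimensional Lévy process whose jumps lie on the curve of completely dependent one-sided stable jumps. The Lévy measure on the curve is unknown. For two components with activity indices $1<r_1<r_2<2$ and $n$ increments of length $1/n$, the rate is
$$\big(n(\log n)^{4J-1}\big)^{-(1+r_2/r_1-r_2)/2},\qquad J=\Big\lceil \frac{r_1(r_2-1)}{r_2-r_1}\Big\rceil .$$
For increments of fixed length, the rate depends on the arithmetic of $r_2/r_1$. It is parametric for integers, logarithmic for all other rationals, and faster than every power of $\log n$ for irrationals. For almost every ratio it is $\exp\{-(c+o(1))\sqrt{\log n}\}$, and we compute $c$. We give the corresponding results in every dimension and for intermediate sampling frequencies.

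## 1. Introduction

The components of a Lévy process can depend on each other through their Brownian parts and through their common jumps. Discrete observations mix these two sources, because many small co-jumps resemble a pair of correlated Brownian motions. The accuracy with which the Brownian covariance can be recovered is therefore limited by the small jumps.

In one dimension this limit is well understood. If $\int(1\wedge|x|^r)F(dx)$ is bounded, where $F$ is the Lévy measure, and the increments have length $1/n$, the minimax rate for the volatility is $n^{-1/2}\vee(n\log n)^{(r-2)/2}$ (Jacod and Reiß, 2014). With increments of fixed length the rates are logarithmic. Belomestny and Trabs (2018) obtain the optimal order $(\log n)^{(r-2)/2}$ for the covariance matrix in fixed dimension.

In two dimensions the dependence between the jumps also matters. Mancini and Gobbi (2012) separate the Brownian covariation from the co-jumps by truncation. Mancini (2017) finds the speed of this estimator for stable small jumps with indices $r_1\le r_2$, whose Lévy copula is a mixture of independence and complete dependence. The exponent $1+r_2/r_1-r_2$ appears in her work.

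Papagiannouli (2019) introduces the co-jump condition $\int(1\wedge|x_1x_2|^{r/2})F(dx)\le M$ and obtains the rate $(n\log n)^{(r-2)/2}$ for $r>1$. An adaptive version is given in Papagiannouli (2020). She interprets the index $r$ through completely dependent one-sided stable jumps. These lie on a curve $x_2=cx_1^{r_1/r_2}$, and the critical value of $r$ is then the harmonic mean of $r_1$ and $r_2$. Her lower bound, however, uses jumps on the diagonal.

This raises the question studied here: **what is the minimax rate when the jumps lie on that curve?** To our knowledge, it has not been considered before.

The answer is not a function of the co-jump index. To see why, write the curve as $(t^\kappa,t)$ with $\kappa=r_2/r_1$. Cumulants of order at least three do not involve the Brownian part, and they are moments of the jump measure of the fractional orders $m_1\kappa+m_2$. The co-jumps add to the covariance the moment of order $\kappa+1$, which has to be extrapolated from the others. This is a Müntz approximation problem, governed by the density of the available orders. On the diagonal they form one arithmetic progression. For rational $\kappa$ they form finitely many, and for irrational $\kappa$ their density is unbounded. At high frequency only finitely many progressions are visible through the Brownian noise, and $J$ counts them.

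Arithmetic effects on minimax rates are known in boxcar deconvolution (Johnstone and Raimondo, 2004), where they come from small eigenvalues of the convolution operator. Coman and Poletsky (2010) study their role in polynomial inequalities on exponential curves. Our proofs use several existing tools:

- the contour integrals and Blaschke products of Müntz theory (Borwein and Erdélyi, 1995);
- the idea of constrained equilibrium measures (Rakhmanov, 1996);
- Hermite expansions in moment-matching lower bounds (Cai and Low, 2011; Wu and Yang, 2020).

Sections 2 and 3 give the model and the assumptions. Section 4 defines the estimator and states the results. Section 5 studies the exponents generated by the co-jumps. Sections 6 and 7 prove the upper and lower bounds. Section 8 compares the rates with earlier ones and gives two complements.

## 2. The underlying model

Let $X$ be a Lévy process in $\mathbb R^d$, $d\ge2$, with triplet $(b,C,F)$. We observe
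$$Y_j=X_{j\Delta}-X_{(j-1)\Delta},\quad j=1,\dots,n,\qquad \Delta=n^{-a},\quad a\in[0,1].$$
The case $a=1$ is high-frequency sampling on $[0,1]$. The case $a=0$ covers any fixed step, after a change of time unit. The target is one entry $C^{kl}$, where $k=l$ is allowed.

Suppose that the jumps are positive, with marginal tail integrals $c_ix^{-r_i}$, $r_i\in(0,2)$. Complete dependence means that $F$ is carried by the set where these tail integrals agree (Kallsen and Tankov, 2006). After rescaling the coordinates, this set is the curve
$$\xi(t)=(t^{\kappa_1},\dots,t^{\kappa_d}),\quad t>0,\qquad \beta=\max_ir_i,\quad \kappa_i=\beta/r_i .$$
Thus $\min_i\kappa_i=1$, and we put $\bar\kappa=\max_i\kappa_i$. We regard the curve as known and the distribution of the jumps along it as unknown.

We write $|x|=\sum_i|x_i|$ and use multi-indices $m\in\mathbb N_0^d$. The letter $c$ denotes positive constants which depend only on fixed parameters and may change from line to line.

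## 3. Assumptions

Let $\|C\|_\infty$ be the maximum absolute row sum.

**Assumption (1).** $F$ is the image under $\xi$ of a measure $\nu$ on $(0,\infty)$.

**Assumption (2-M).** $\|C\|_\infty+\int(1\wedge t^\beta)\,\nu(dt)\le M$.

On the curve $x_i^{r_i}=t^\beta$, so Assumption (2-M) bounds the activity of the $i$th component at the index $r_i$. The drift is unrestricted.

**Example 3.1.** Let $d=2$ and let $r$ be the harmonic mean of $r_1,r_2$. On the curve $|x_1x_2|^{r/2}=t^\beta$. The two assumptions therefore describe exactly those members of the class $\mathcal L^r_M$ of Papagiannouli (2019) whose jumps lie on the curve. Completely dependent stable jumps satisfy them for some $M$ once all indices are multiplied by a factor slightly larger than one, which does not change the curve.

With $e_1,\dots,e_d$ the unit vectors, define
$$\lambda(m)=\langle m,\kappa\rangle-\beta,\qquad \theta(m)=\langle m,\kappa\rangle-|m|,\qquad m_0=e_k+e_l,$$
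$$s=\lambda(m_0)=\beta\Big(\frac1{r_k}+\frac1{r_l}-1\Big)>0 .$$
We call the entry *resonant* if $\lambda(m)=s$ for some $m$ with $|m|\ge3$.

**Example 3.2.** Let $d=2$ and $r_1<r_2$. The equation $m_1\kappa_1+m_2=\kappa_1+1$ with $|m|\ge3$ forces $m_1=0$. Hence $C^{12}$ is resonant if and only if $r_2/r_1$ is an integer.

The last assumption is used in only one case.

**Assumption (D).** For $m\in\mathbb Z^d\setminus\{0\}$ we have $\langle m,\kappa\rangle\neq0$, and $|\langle m,\kappa\rangle|\ge e^{-o(|m|)}$ as $|m|\to\infty$.

By the Borel–Cantelli lemma it holds for almost all $(r_1,\dots,r_d)$. By Liouville's inequality it also holds when the $\kappa_i$ are algebraic and linearly independent over $\mathbb Q$. It makes $\lambda$ injective and so excludes resonance.

## 4. Theoretical results

**Definition 4.1.** For $M>0$, let $\mathcal D_M$ be the class of Lévy processes satisfying Assumptions (1) and (2-M). The minimax error is
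$$\mathcal R_n=\inf\Big\{\delta>0:\ \inf_{\widehat C}\sup_{X\in\mathcal D_M}\mathbb P\big(|\widehat C-C^{kl}|>\delta\big)\le\tfrac14\Big\}.$$

Since the jumps are positive, we can use the empirical Laplace transform
$$\widehat\phi_n(z)=\frac1n\sum_{j=1}^ne^{\langle z,Y_j\rangle}.$$
Take $U\ge1$, put $\mathbf U=(U,\dots,U)$, and take a real polynomial $P(x)=x^{m_0}+\sum_{|m|\ge3}P_mx^m$. Our estimator is
$$\widehat C_n=\frac1\Delta\,\big(P(\partial)\log\widehat\phi_n\big)(-\mathbf U).\tag{4.1}$$
It is a linear combination of the cumulants of the exponentially tilted sample.

We define a rate $w_n$ in four cases.

**(i)** If the entry is resonant or $as\ge1$, then $w_n=n^{-1/2}$.

**(ii)** If the entry is not resonant and $0<as<1$, put $\Theta=\beta-2+1/a$ and
$$J=\#\{\theta(m)\bmod 1:\ m\in\mathbb N_0^d,\ \theta(m)<\Theta\},\qquad w_n=\Big(\frac{\Delta}{(\log n)^{4J-1}}\Big)^{s/2}.$$

**(iii)** If the entry is not resonant, $a=0$, and the $\kappa_i$ are rational with least common denominator $q$, then
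$$w_n=(\log n)^{-s\,(2q-1/(2\bar\kappa))}.$$

**(iv)** If $a=0$ and Assumption (D) holds, then
$$w_n=\exp\Big\{-\chi_d\,(r_1\cdots r_d)^{1/d}\Big(\frac1{r_k}+\frac1{r_l}-1\Big)(\log n)^{1-1/d}\Big\},$$
where
$$\chi_d=\frac{d}{(d-1)\pi}\Big(\frac{\pi^2}{d!\,\alpha_d}\Big)^{1/d},\qquad \alpha_d=\int_0^{\pi/2}\sin^{d-1}\vartheta\,d\vartheta .$$

**Theorem 4.2.** For suitable deterministic $P$ and $U$, the following bounds hold uniformly over $\mathcal D_M$.

1. In cases (i)–(iii), $\widehat C_n-C^{kl}=O_{\mathbb P}(w_n)$.
2. In case (iv), $\widehat C_n-C^{kl}=O_{\mathbb P}(w_n^{1-\varepsilon})$ for any prescribed $\varepsilon>0$.
3. If $a=0$ and some $\kappa_i$ is irrational, then $\widehat C_n-C^{kl}=O_{\mathbb P}((\log n)^{-N})$ for any prescribed $N$.

**Theorem 4.3.** In cases (i)–(iii), $\mathcal R_n\ge c\,w_n$ for large $n$. In case (iv), $\mathcal R_n\ge w_n^{1+o(1)}$.

Thus $\mathcal R_n\asymp w_n$ in the first three cases, and $\log\mathcal R_n\sim\log w_n$ in the fourth. For two components the theorems read as follows.

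**Corollary 4.4.** Let $d=2$ and $r_1<r_2$, and let the target be $C^{12}$, so that $s=1+r_2/r_1-r_2$.

(a) Let $\Delta=1/n$. If $r_1\le1$, then $\mathcal R_n\asymp n^{-1/2}$. If $r_1>1$, then
$$\mathcal R_n\asymp\big(n(\log n)^{4J-1}\big)^{-s/2},\qquad J=\Big\lceil\frac{r_1(r_2-1)}{r_2-r_1}\Big\rceil\ge2 .$$

(b) Let $\Delta=1$.

- If $r_2/r_1$ is an integer, then $\mathcal R_n\asymp n^{-1/2}$.
- If $r_2/r_1=p/q$ in lowest terms with $q\ge2$, then $\mathcal R_n\asymp(\log n)^{-sq(2-1/(2p))}$.
- If $r_2/r_1$ is irrational, then $\mathcal R_n$ decays faster than every power of $\log n$. Under Assumption (D),
$$\mathcal R_n=\exp\Big\{-(1+o(1))\,\frac{r_1+r_2-r_1r_2}{\sqrt{r_1r_2}}\sqrt{2\log n}\Big\}.$$

For (a), note that $\theta(m)=m_1(r_2/r_1-1)$ and $\Theta=r_2-1<1$. Part (b) uses Example 3.2 and $\chi_2=\sqrt2$.

## 5. Co-jump exponents

On the curve, $\xi(t)^m=t^{\beta+\lambda(m)}$. For $|m|\ge3$ we have
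$$1\le|m|-2<\lambda(m)\le\bar\kappa|m|.$$
Since one $\kappa_i$ equals one, fixing the other $d-1$ coordinates of $m$ shows that
$$\#\{m:\ y\le\lambda(m)\le y+1\}\le c(1+y)^{d-1},\qquad y\ge0.\tag{5.1}$$

Throughout this section the entry is not resonant, so $s$ has positive distance from $\{\lambda(m):|m|\ge3\}$. For a finite subset $\Lambda$ of this set, define
$$B(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z},\qquad G(x,y)=\log\Big|\frac{x+y}{x-y}\Big|,\qquad W=\max_{\lambda\in\Lambda}\sum_{\mu\in\Lambda\setminus\{\lambda\}}G(\lambda,\mu).$$
We have $|B|\le1$ on the right half-plane and $|B|=1$ on the imaginary axis. Also $-\log|B(x)|=\sum_\lambda G(x,\lambda)$ for $x>0$. The quantity $|B(s)|$ will control the bias and $W$ the stochastic error, through the following classical construction.

**Lemma 5.1.** There is a real function $p(t)=t^s+\sum_{\lambda\in\Lambda}p_\lambda t^\lambda$ with $|p(t)|\le|B(s)|$ on $(0,1]$ and $|p_\lambda|\le ce^W$.

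*Proof.* Let $p(t)$ be the sum of the residues in the right half-plane of
$$z\mapsto\frac{2s\,B(s)\,t^z}{(z^2-s^2)B(z)}.$$
The residue at $s$ is $t^s$. Since $|B'(\lambda)|\ge e^{-W}/(2\lambda)$, the residue at $\lambda$ is $p_\lambda t^\lambda$ with $|p_\lambda|\le4se^W/|\lambda-s|$.

For $t\le1$ the function is $O(|z|^{-2})$ in the half-plane. The residue theorem gives
$$|p(t)|\le\frac1{2\pi}\int_{\mathbb R}\frac{2s|B(s)|}{y^2+s^2}\,dy=|B(s)|.\qquad\square$$

### 5.1. Finitely many progressions

**Lemma 5.2.** Let $\Lambda_\infty\subset\{\lambda(m):|m|\ge3\}$ be, up to finitely many points, a union of $J$ disjoint infinite arithmetic progressions with difference $h$. For $\Lambda=\Lambda_\infty\cap(0,K]$ and $K\to\infty$,
$$|B(s)|\asymp K^{-2sJ/h},\qquad W\le cK.$$

*Proof.* The first claim follows from $G(s,\lambda)=2s/\lambda+O(\lambda^{-2})$ and $\sum_\Lambda1/\lambda=(J/h)\log K+O(1)$.

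The points of $\Lambda_\infty$ are separated by some $\eta>0$. Suppose that $\Lambda$ has $N+1$ points, of which $i$ lie below $\lambda$. Then
$$\prod_{\mu\ne\lambda}|\lambda-\mu|\ge\eta^Ni!(N-i)!\ge(\eta/2)^NN!.$$
Hence $e^W\le(4K/\eta)^N/N!\le e^{4K/\eta}$. $\square$

In case (ii) we take
$$\Lambda_\infty=\{\lambda(m):\ |m|\ge3,\ \theta(m)<\Theta\}.\tag{5.2}$$
The condition $as<1$ is equivalent to $\theta(m_0)<\Theta$, so $\Theta>0$. The function $\theta$ takes finitely many values below $\Theta$. Increasing by one a coordinate $m_i$ with $\kappa_i=1$ preserves $\theta(m)$ and adds one to $\lambda(m)$. Thus (5.2) consists of exactly $J$ progressions with difference one, and $|B(s)|\asymp K^{-2sJ}$.

In case (iii) we take
$$\Lambda_\infty=\{\lambda(m):\ |m|\ge3\}.\tag{5.3}$$
The integers $q\kappa_i$ have greatest common divisor one. Hence (5.3) is, up to finitely many points, one progression with difference $1/q$, and $|B(s)|\asymp K^{-2sq}$.

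### 5.2. Rationally independent exponents

Under Assumption (D) the exponents have density of order $y^{d-1}$ near $y$. We use all of them up to a level $K$ and a decreasing fraction beyond it. On the scale $K$, the appropriate density is
$$\rho(y)=\frac1{\alpha_d}\int_0^{1\wedge y}\frac{u^{d-1}}{\sqrt{y^2-u^2}}\,du .$$
This function is continuous, and $\rho(y)\le y^{d-1}$ with equality for $y\le1$.

**Lemma 5.3.** Put $\Phi=\pi^2/(2d\alpha_d)$. Then
$$\int_0^\infty\frac{\rho(y)}y\,dy=\frac{\pi}{2(d-1)\alpha_d},\qquad \int_0^\infty G(x,y)\rho(y)\,dy\le\Phi\quad(x\ge0),$$
with equality in the second relation for $x\ge1$.

*Proof.* The first formula follows from $\int_u^\infty y^{-1}(y^2-u^2)^{-1/2}dy=\pi/(2u)$.

For $|\zeta|<1$,
$$\int_0^{\pi/2}\log\frac{1+\zeta\sin\vartheta}{1-\zeta\sin\vartheta}\,\frac{d\vartheta}{\sin\vartheta}=\pi\arcsin\zeta,$$
because both sides vanish at zero and have derivative $\pi(1-\zeta^2)^{-1/2}$. The identity extends analytically to the upper half-plane. Take real parts at $\zeta=x/u+i\eta$ and let $\eta\downarrow0$. Monotone convergence and the substitution $y=u/\sin\vartheta$ give
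$$\int_u^\infty\frac{G(x,y)}{\sqrt{y^2-u^2}}\,dy=\pi\arcsin\Big(1\wedge\frac xu\Big).$$
Now integrate against $u^{d-1}du/\alpha_d$ on $(0,1)$. $\square$

For $T\ge1$ let
$$E_T=\{u\in[0,\infty)^d:\ |u|\le T,\ (u_1+\dots+u_{d-1})^{d-1}\le\rho(|u|)\},$$
$$\Lambda_{K,T}=\{\lambda(m):\ |m|\ge3,\ (m_i\kappa_i/K)_{i\le d}\in E_T\}.$$
The set $\Lambda_{K,T}$ contains every $\lambda(m)\le K-\beta$ with $|m|\ge3$. Put
$$\omega=\frac1{(d-1)!\,\kappa_1\cdots\kappa_d},\qquad \Gamma_T=2s\omega\int_0^T\frac{\rho(y)}y\,dy,$$
and define $K_n$ by $\omega\Phi K_n^d=\frac12\log n$. By Lemma 5.3, in case (iv),
$$\Gamma_\infty K_n^{d-1}=\frac{sd\log n}{(d-1)\pi K_n}=-\log w_n.\tag{5.4}$$

**Lemma 5.4.** Under Assumption (D), let $\Lambda=\Lambda_{K,T}$ and $K\to\infty$.

(a) For fixed $T$, $-\log|B(s)|=(\Gamma_T+o(1))K^{d-1}$.

(b) For fixed $T$, $W\le(\omega\Phi+o(1))K^d$.

(c) Given $\varepsilon\in(0,1)$ and $x_0>1$, there is a $T$ such that, for large $K$,
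$$|B(x)|\le e^{-(1-\varepsilon)\omega\Phi K^d},\qquad K-\beta\le x\le x_0K .$$

*Proof.* The set $E_T$ is bounded and has a null boundary. In the coordinates $(u_1,\dots,u_{d-1},|u|)$, its section at $|u|=y\le T$ is a simplex of volume $\rho(y)/(d-1)!$. Since $\lambda$ is injective, Riemann sums give
$$K^{-d}\sum_{\lambda\in\Lambda}\delta_{\lambda/K}\ \longrightarrow\ \omega\rho(y)\mathbf 1_{[0,T]}(y)\,dy\quad\text{weakly}.\tag{5.5}$$

(a) We have $G(s,\lambda)=2s/\lambda+O(\lambda^{-2})$. By (5.1), the points $\lambda\le\eta K$ contribute at most $c(\eta K)^{d-1}$ to $-\log|B(s)|$. Apply (5.5) to the other points and let $\eta\downarrow0$.

(b) The kernel
$$G_\eta(x,y)=\log\frac{\eta\vee(x+y)}{\eta\vee|x-y|}$$
is continuous and increases to $G$ as $\eta\downarrow0$. It satisfies $G\le G_\eta+\log^+(\eta/|x-y|)$. By (5.5) and equicontinuity,
$$K^{-d}\sum_{\mu\in\Lambda}G_\eta(x,\mu/K)\longrightarrow\omega\int_0^TG_\eta(x,y)\rho(y)\,dy\le\omega\Phi,\tag{5.6}$$
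uniformly for $x$ in compact sets.

By Assumption (D), distinct points of $\Lambda$ are at least $e^{-o(K)}$ apart. Group the points into unit intervals around $\lambda$. Then (5.1) gives, uniformly in $\lambda\in\Lambda$,
$$\sum_{\mu\ne\lambda}\log^+\frac{\eta K}{|\lambda-\mu|}\le cK^{d-1}\Big(o(K)+\sum_{1\le j\le\eta K}\log\frac{\eta K}j\Big)\le(c\eta+o(1))K^d .$$
Since $G(\lambda,\mu)=G(\lambda/K,\mu/K)$, the claim follows on letting $\eta\downarrow0$.

(c) By Lemma 5.3 and Dini's theorem, $\int_0^TG_{1/T}(x,y)\rho(y)\,dy$ tends to $\Phi$ as $T\to\infty$, uniformly on $[1,x_0]$. Fix $T$ so that the integral exceeds $(1-\varepsilon/2)\Phi$ there. By continuity the same holds on a neighbourhood of $[1,x_0]$. Now use (5.6) and $G\ge G_{1/T}$. $\square$

## 6. Upper bound

### 6.1. The bias-variance decomposition

If $\operatorname{Re}z_i\le0$ for all $i$, then $\phi(z)=\mathbb E e^{\langle z,Y_1\rangle}$ is finite and equals $e^{\Delta\psi(z)}$ (Sato, 1999, Theorem 25.17). Here, with the drift taken relative to the truncation $\{t\le1\}$,
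$$\psi(z)=\langle b,z\rangle+\tfrac12z^\top Cz+\int\big(e^{\langle z,\xi(t)\rangle}-1-\langle z,\xi(t)\rangle\mathbf 1_{t\le1}\big)\nu(dt).$$
Differentiating under the integral gives $\widehat C_n-C^{kl}=D_n+H_n$, where
$$D_n=\int P(\xi(t))e^{-U|\xi(t)|}\nu(dt),\qquad H_n=\frac1\Delta\Big(P(\partial)\log\frac{\widehat\phi_n}\phi\Big)(-\mathbf U).$$

### 6.2. Bounding the deterministic error

We have $U|\xi(t)|\ge t$ and $(1\vee t^2)e^{-t/2}\le3$. Assumption (2-M) therefore gives
$$|D_n|\le3M\sup_{t>0}\,t^{-\beta}|P(\xi(t))|\,e^{-U|\xi(t)|/2}.\tag{6.1}$$

Given $\Lambda$, choose for each $\lambda\in\Lambda$ one multi-index $m_\lambda$ with $|m_\lambda|\ge3$ and $\lambda(m_\lambda)=\lambda$. With $p$ from Lemma 5.1 and a scale $R>0$, put
$$P(x)=x^{m_0}+\sum_{\lambda\in\Lambda}p_\lambda R^{s-\lambda}x^{m_\lambda}.\tag{6.2}$$
Write $\|p\|=1+\sum|p_\lambda|$ and $\lambda^*=\max(\Lambda\cup\{s\})$.

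**Lemma 6.1.** Suppose that
$$\tfrac12U|\xi(R)|\ \ge\ \lambda^*+\log\|p\|-\log|B(s)|.\tag{6.3}$$
Then the polynomial (6.2) gives $|D_n|\le3MR^s|B(s)|$.

*Proof.* For $t=Ry$ we have $t^{-\beta}P(\xi(t))=R^sp(y)$. If $y\le1$, then $|p(y)|\le|B(s)|$. If $y\ge1$, then $|p(y)|\le\|p\|e^{\lambda^*y}$ and $|\xi(t)|\ge y|\xi(R)|$. In that case (6.3) yields $|p(y)|e^{-U|\xi(t)|/2}\le|B(s)|$. Now apply (6.1). $\square$

### 6.3. Bounding the stochastic error

Put $\|P\|_U=\sum_m|P_m|\,m!\,(2/U)^{|m|}$, where $P_{m_0}=1$.

**Lemma 6.2.** There is a constant $c_0=c_0(M,d)$ such that, if $\epsilon_n=n^{-1/2}e^{c_0\Delta U^2}\to0$, then uniformly over $\mathcal D_M$,
$$H_n=O_{\mathbb P}\big(\epsilon_n\Delta^{-1}\|P\|_U\big).$$

*Proof.* For $\operatorname{Re}\zeta\le0$ we have $|e^\zeta-1-\zeta|\le|\zeta|^2/2$ and $|e^\zeta-1|\le2$. Hence $|\psi(z)-\langle b,z\rangle|\le c(1+|z|^2)$.

Let $V=\widehat\phi_n/\phi-1$. On the polydisc $\max_i|z_i+U|\le U$,
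$$\mathbb E|V(z)|^2\le\frac1n\exp\big\{\Delta\big(\psi(2\operatorname{Re}z)-2\operatorname{Re}\psi(z)\big)\big\}\le\epsilon_n^2,$$
because the drift cancels.

The function $V$ is continuous on this polydisc and holomorphic inside it. Let $V^*$ be the supremum of $|V|$ on the concentric polydisc of radius $U/2$. By Cauchy's formula, $V^*$ is at most $2^d$ times the mean of $|V|$ over the torus of radius $U$. Thus $\mathbb EV^*\le2^d\epsilon_n$.

On the event $\{V^*\le1/2\}$, whose probability tends to one, $\log(1+V)$ is holomorphic on the smaller polydisc and bounded by $2V^*$. Cauchy's estimates then give $|H_n|\le2V^*\Delta^{-1}\|P\|_U$. $\square$

### End of the proof of Theorem 4.2

*Case (i).* Take $U=\Delta^{-1/2}$. For any fixed $P$, Lemma 6.2 gives $H_n=O_{\mathbb P}(n^{-1/2})$. If $\lambda(m)=s$ with $|m|\ge3$, then $P=x^{m_0}-x^m$ vanishes on the curve, so $D_n=0$. If $as\ge1$, then $P=x^{m_0}$ and (6.1) give $|D_n|\le cU^{-s}\le cn^{-1/2}$.

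In the next three cases we use (6.2) with
$$K=\varepsilon\log n,\qquad \Lambda=\Lambda_\infty\cap(0,K],\qquad U=\sqrt{K/\Delta},$$
where $\varepsilon>0$ is small. By Lemmas 5.1 and 5.2, the right side of (6.3) is at most $c_1K$ for large $n$, with $c_1$ independent of $\varepsilon$. In particular $\|p\|\le e^{c_1K}$. Put $A=4\vee2c_1$. All multi-indices in $P$ satisfy $|m|\le2K$.

*Case (ii).* Use (5.2), choose the $m_\lambda$ with $\theta(m_\lambda)<\Theta$, and take $R=AK/U=A\sqrt{K\Delta}\to0$. Then (6.3) holds, and
$$|D_n|\le cR^sK^{-2sJ}\asymp w_n.$$

Let $\theta^*$ be the largest value of $\theta$ below $\Theta$. For each multi-index in $P$, including $m_0$,
$$R^{s-\lambda(m)}m!\Big(\frac2U\Big)^{|m|}\le R^{s+\beta-\theta(m)}\Big(\frac{2|m|}{AK}\Big)^{|m|}\le R^{s+\beta-\theta^*}.$$
Since $n^{-1/2}\Delta^{-1+\beta/2}=\Delta^{\Theta/2}$, Lemma 6.2 gives
$$H_n=O_{\mathbb P}\big(R^s\,n^{-a(\Theta-\theta^*)/2+(c_0+c_1)\varepsilon+o(1)}\big).$$
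For small $\varepsilon$ this is $o_{\mathbb P}(w_n)$.

*Case (iii).* Use (5.3), and fix $j$ with $\kappa_j=\bar\kappa$. Replacing $q\bar\kappa\,e_i$ by $q\kappa_i\,e_j$ in a multi-index does not change $\lambda$. Moreover, $|m|\ge3$ is automatic once $\lambda(m)$ is large. We can therefore choose the $m_\lambda$ so that all coordinates other than the $j$th are bounded by a constant.

Define $R\ge1$ by $R^{\bar\kappa}=AK/U=A\sqrt K$. Then (6.3) holds, and each multi-index in $P$ satisfies
$$R^{s-\lambda(m)}m!\Big(\frac2U\Big)^{|m|}\le cR^{s+\beta}\Big(\frac{2m_j}{AK}\Big)^{m_j}\le cR^{s+\beta}.$$
Hence $H_n=O_{\mathbb P}(n^{-1/4})$ for small $\varepsilon$, while $|D_n|\le cR^sK^{-2sq}\asymp w_n$.

*Statement 3.* By case (i) we may assume that the entry is not resonant. Since one $\kappa_i$ is irrational and another equals one, some ratio $\kappa_i/\bar\kappa$ is irrational. Let $j$ be as above and let $J$ be any positive integer. The multi-indices $ue_i+u'e_j$ with $0\le u<J$ and $u'\ge3$ give $J$ disjoint progressions with difference $\bar\kappa$. The argument of case (iii) applies to them and gives an error of order $(\log n)^{-s(4J-1)/(2\bar\kappa)}$. Take $J$ large.

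*Case (iv).* Take
$$K=(1-\varepsilon)K_n,\qquad \Lambda=\Lambda_{K,T},\qquad U=1,\qquad R=2\log n .$$
Lemmas 5.1 and 5.4(b) give $\|p\|\le n^{(1-\varepsilon)/2}$ for large $n$. Both $\lambda^*$ and $-\log|B(s)|$ are $o(\log n)$, so (6.3) holds.

Since $|m|\le TK$, we have $R^{s-\lambda(m)}m!\,2^{|m|}\le e^{O(K\log K)}=n^{o(1)}$. Therefore
$$H_n=O_{\mathbb P}(n^{-\varepsilon/2+o(1)}),\qquad |D_n|\le\exp\{-(\Gamma_T+o(1))K^{d-1}\}.$$
By (5.4), the claim follows on taking $T$ large and $\varepsilon$ small. $\square$

## 7. Lower bound

We compare two processes in which a change of the covariance is compensated by a change of the jump measure. The change of the jump measure is described by its Mellin transform.

### 7.1. Two-hypothesis test

Put $v=M/(2d+2)$. For a nonzero finite signed measure $\sigma$ on a bounded subset of $(0,\infty)$, with total variation $\|\sigma\|$, let
$$f(z)=\int t^z\sigma(dt),\qquad \Sigma_n=n\Delta^2\sum_{|m|\ge3}\frac{f(\lambda(m))^2}{m!\,(v\Delta)^{|m|}} .$$

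**Lemma 7.1.** We have $\mathcal R_n\ge v|f(s)|/(2N)$, where
$$N=\max\Big\{\|\sigma\|,\ \max_{|m|=2}|f(\lambda(m))|,\ 2v\sqrt{\Sigma_n}\Big\}.$$

*Proof.* Dividing $\sigma$ by $N$, we may assume that $N=1$. Let $S$ be the matrix with entries $S^{ij}=f(\lambda(e_i+e_j))$, and let $\sigma=\sigma_+-\sigma_-$ be the Jordan decomposition. For $\tau\in[0,1]$, consider the centred Lévy process with
$$C_\tau=v\big((d+1)\mathrm{Id}-\tau S\big),\qquad \nu_\tau(dt)=v\,t^{-\beta}\big(\tau\sigma_++(1-\tau)\sigma_-\big)(dt).$$
Since $\|S\|_\infty\le d$, we have $C_\tau\ge v\,\mathrm{Id}$, and the process belongs to $\mathcal D_M$. Moreover, $|C_1^{kl}-C_0^{kl}|=v|f(s)|$.

The exponent $\psi_\tau$ is affine in $\tau$. The quadratic terms cancel in its derivative, so
$$\partial_\tau\psi_\tau(z)=v\sum_{|m|\ge3}f(\lambda(m))\frac{z^m}{m!}.\tag{7.1}$$

Let $\varphi$ be the $N(0,v\Delta\,\mathrm{Id})$ density. One increment has density $p_\tau=\varphi*Q_\tau$ for some probability measure $Q_\tau$. Define
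$$g=v\Delta\sum_{|m|\ge3}f(\lambda(m))\frac{(-\partial)^m\varphi}{m!}.$$
The functions $\partial^m\varphi$ are orthogonal in $L^2(1/\varphi)$, with squared norms $m!(v\Delta)^{-|m|}$. Hence the series converges in that space and in $L^1$, and
$$\int g^2/\varphi=v^2\Sigma_n/n\le1/(4n).$$

For imaginary $z$, the expression (7.1) is $O(|z|^2)$. We may therefore differentiate the Fourier inversion formula for $p_\tau$, which gives $\partial_\tau p_\tau=g*Q_\tau$. By the Cauchy–Schwarz inequality,
$$(g*Q_\tau)^2\le p_\tau\cdot\big((g^2/\varphi)*Q_\tau\big).$$
Consequently,
$$\int(\sqrt{p_1}-\sqrt{p_0})^2\le\frac14\int_0^1\!\!\int\frac{(\partial_\tau p_\tau)^2}{p_\tau}\,dx\,d\tau\le\frac1{16n}.$$

The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation (Tsybakov, 2009, Section 2.4). The laws of the two samples are thus within total variation $1/4$. Every test between them has an error probability of at least $3/8$ under one of the hypotheses, which proves the lemma. $\square$

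### 7.2. Construction of the co-jump measure

**Lemma 7.2.** For every finite $\Lambda\subset(1,\infty)$ and every $R>0$, there is a signed measure $\sigma$ on $(0,R]$ with
$$f(z)=\frac{R^zB(z)}{(1+z)^2}\quad(\operatorname{Re}z\ge0),\qquad \|\sigma\|\le c\Big(1+\sum_{\lambda\in\Lambda}\lambda^{-2}\Big).$$

*Proof.* By partial fractions, $B(z)/(1+z)^2$ is the Laplace transform of a real, exponentially decaying function $h$ on $[0,\infty)$. Let $\sigma$ be the image of $h(x)\,dx$ under $x\mapsto Re^{-x}$. It remains to bound $\|h\|_1$.

Extend $h$ by zero and put $x_*=2\sum_\lambda1/\lambda$. The Fourier transform of $h(\cdot+x_*)$ is $e^{i\vartheta(y)}(1+iy)^{-2}$, where
$$\vartheta(y)=2\sum_\lambda\Big(\frac y\lambda-\arctan\frac y\lambda\Big),\qquad 0\le\vartheta'(y)=\sum_\lambda\frac{2y^2}{\lambda(\lambda^2+y^2)}\le|y|\sum_\lambda\lambda^{-2}.$$
This transform and its derivative thus have $L^2$ norms at most $c(1+\sum\lambda^{-2})$. As in Jacod and Reiß (2014), the Cauchy–Schwarz inequality with weight $1+x^2$ and Plancherel's identity give the same bound for $\|h\|_1$. $\square$

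We shall also use
$$|B(x)|\le\exp\Big(-2x\sum_{\mu\in\Lambda,\ \mu>x}\frac1\mu\Big),\qquad x>0,\tag{7.2}$$
which follows from $G\ge0$ and $G(x,\mu)\ge2x/\mu$ for $\mu>x$.

Finally, put $\varepsilon_0=v/(3e^2d\bar\kappa)$. Since $\sum_{|m|=j}1/m!=d^j/j!$,
$$\sum_{|m|=j}\frac{(3\bar\kappa\varepsilon_0j)^j}{m!\,v^j}\le e^{-j}.\tag{7.3}$$

### End of the proof of Theorem 4.3

*Case (i).* Take $F=0$ and the covariance matrices $v\,\mathrm{Id}$ and $v\,\mathrm{Id}+\eta n^{-1/2}(e_ke_l^\top+e_le_k^\top)$. The Kullback–Leibler divergence between the two samples is $O(\eta^2)$. For small $\eta$, Pinsker's inequality gives $\mathcal R_n\ge cn^{-1/2}$.

In the remaining cases we apply Lemma 7.1 to the measure of Lemma 7.2.

*Case (ii).* Use (5.2) with
$$K=\bar\kappa\log n,\qquad \Lambda=\Lambda_\infty\cap(0,K],\qquad R^2=\varepsilon_0\Delta K .$$
For large $n$ we have $R\le1$, so $|f|\le1$ on $(0,\infty)$. The norm $\|\sigma\|$ is bounded. It remains to bound $\Sigma_n$.

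The set $\Lambda_\infty$ contains a progression with difference one and first term $3-\beta<3$. For $1\le x\le K/3$, the sum in (7.2) is therefore at least $\log(K/(3x))$. It follows that $B(x)^2\le(1\wedge 3x/K)^x$ for all $x\ge1$, and hence
$$f(x)^2\le\big(\varepsilon_0\Delta\,(K\wedge3x)\big)^x.$$
The base is at most one, so we may lower the exponent. For $|m|\ge3$ this gives
$$f(\lambda(m))^2\le(3\bar\kappa\varepsilon_0\Delta|m|)^y\qquad\text{whenever }0\le y\le\lambda(m).\tag{7.4}$$

A term of $\Sigma_n$ vanishes unless $\theta(m)\ge\Theta$ or $\lambda(m)>K$.

- If $\theta(m)\ge\Theta$, take $y=|m|-2+1/a$ in (7.4). Then $n\Delta^{2+y-|m|}=1$. By (7.3), these terms sum to at most $c\sum_jj^{1/a-2}e^{-j}<\infty$.
- If $\lambda(m)>K$, then $|m|>\log n$. Take $y=|m|-2$. These terms sum to at most $cn\sum_{j>\log n}e^{-j}\le c$.

Thus $N$ is bounded, and $\mathcal R_n\ge cR^s|B(s)|\asymp w_n$.

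*Case (iii).* Use (5.3) with
$$K=\bar\kappa\log n,\qquad \Lambda=\Lambda_\infty\cap(0,K],\qquad R^{2\bar\kappa}=\varepsilon_0K,$$
so that $R\ge1$ for large $n$. Again $\|\sigma\|$ is bounded. For fixed $x>0$, (7.2) gives $|f(x)|\le c(RK^{-2q})^x\to0$, which handles $|m|=2$.

A nonzero term of $\Sigma_n$ has $K<\lambda(m)\le\bar\kappa|m|$. Hence $|m|>\log n$ and
$$f(\lambda(m))^2\le(\varepsilon_0K)^{|m|}\le(3\bar\kappa\varepsilon_0|m|)^{|m|}.$$
By (7.3), $\Sigma_n$ is bounded. Therefore $\mathcal R_n\ge cR^sK^{-2sq}\asymp w_n$.

*Case (iv).* Fix $\varepsilon\in(0,1)$ and put
$$K=(1-\varepsilon)^{-1/d}K_n,\qquad R=e^{-\varepsilon K^{d-1}},\qquad x_0=2\vee\frac{\omega\Phi}\varepsilon .$$
Take $\Lambda=\Lambda_{K,T}$, with $T$ from Lemma 5.4(c). For large $n$ and every $|m|\ge3$, we have $|f(\lambda(m))|\le n^{-1/2}$:

- If $\lambda(m)\le K-\beta$, then $B(\lambda(m))=0$.
- If $K-\beta\le\lambda(m)\le x_0K$, then $|B(\lambda(m))|\le n^{-1/2}$ by Lemma 5.4(c).
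- If $\lambda(m)\ge x_0K$, then $R^{\lambda(m)}\le e^{-\omega\Phi K^d}\le n^{-1/2}$.

Hence $\Sigma_n\le e^{d/v}$. Also $|f|\le1$ on $(0,\infty)$ and $\|\sigma\|\le cK^d$. Lemmas 7.1 and 5.4(a) give
$$-\log\mathcal R_n\le(\Gamma_\infty+\varepsilon s+o(1))K^{d-1}.$$
Let $\varepsilon\downarrow0$ and use (5.4). $\square$

## 8. Discussion

For $d=2$ and $\Delta=1/n$, the table compares Corollary 4.4 with the bound $(n\log n)^{(r-2)/2}$, where $r$ is the harmonic mean. The last row is case (ii) with $J=1$.

| $(r_1,r_2)$ | Bound from the co-jump index | Minimax rate on the curve |
|---|---|---|
| $(1.2,\,1.8)$ | $(n\log n)^{-7/25}$ | $(n\log^{7}n)^{-7/20}$ |
| $(1.5,\,1.8)$ | $(n\log n)^{-2/11}$ | $(n\log^{15}n)^{-1/5}$ |
| $(1.6,\,1.8)$ | $(n\log n)^{-13/85}$ | $(n\log^{27}n)^{-13/80}$ |
| $(1.8,\,1.8)$ | $(n\log n)^{-1/10}$ | $(n\log^{3}n)^{-1/10}$ |

For $1<r_1<r_2$, the power of $n$ is given by Mancini's exponent, and no estimator improves it even though the curve is known. The power of the logarithm tends to infinity as $r_1\uparrow r_2$ and falls back at equality.

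With three components, arithmetic matters already for $\Delta=1/n$. For example, let $\beta=1.8$ and $\kappa=(1,1.3,\kappa_3)$. Then $J=3$ for $\kappa_3=1.6$, while $J=4$ for all other $\kappa_3$ close to $1.6$.

### 8.1. Adding independent jumps

The mixed Lévy copulas of Mancini (2017) and Papagiannouli (2019) also put mass on the axes. For $d=2$, enlarge $\mathcal D_M$ by allowing additional Lévy measures $F_1,F_2$ on the two positive half-axes. Add $\sum_i\int(1\wedge x_i^{r_i})F_i(dx)$ to the left side of Assumption (2-M). This costs exactly one progression.

**Proposition 8.1.** Let $1<r_1<r_2$ and $\Delta=1/n$, and let $s,J$ be as in Corollary 4.4. Over the enlarged class, the minimax rate for $C^{12}$ is $(n(\log n)^{4J-5})^{-s/2}$.

*Proof.* For the upper bound, restrict (5.2) and the $m_\lambda$ to $m_1,m_2\ge1$. This leaves $J-1$ progressions. The polynomial $P$ now vanishes on the axes, so the formula for $D_n$ is unchanged. Lemma 6.2 uses only positivity of the jumps and a bound on $\int(1\wedge|x|^2)F(dx)$. The proof of case (ii) therefore applies with $J-1$ in place of $J$.

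For the lower bound, take $v=M/7$ in the proof of Lemma 7.1. Add to the Lévy measure the image of $vt^{-\beta}(\tau\sigma_-+(1-\tau)\sigma_+)$ under $t\mapsto(0,t)$, and replace $S^{22}$ by zero. This removes the terms with $m_1=0$ from (7.1), and hence from $\Sigma_n$.

We may thus restrict (5.2) to $m_1\ge1$, which again leaves $J-1$ progressions. The one with $m_1=1$ starts at $\kappa_1+2-\beta<3$. Hence (7.4) and the rest of case (ii) remain valid. $\square$

### 8.2. The Diophantine assumption

Some condition such as (D) is needed in case (iv). For general irrational ratios, statement 3 of Theorem 4.2 cannot be improved.

**Proposition 8.2.** Let $d=2$ and $\Delta=1$, fix $r_2=\beta$, and let the target be $C^{12}$. For every sequence $A_n\to\infty$, there is a dense $G_\delta$ set of irrational ratios $\kappa_1>1$ for which $\mathcal R_n\ge(\log n)^{-A_n}$ infinitely often.

*Proof.* Fix a rational $\kappa'>1$ with denominator $q\ge2$, and write $\lambda',s'$ for the corresponding exponents. Apply Lemma 7.2 with $R=1$ and
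$$\Lambda=\{\lambda'(m):|m|\ge3\}\cap(0,\kappa'\log n].$$
Then $\|\sigma\|$ is bounded and $|f(s')|\asymp(\log n)^{-2qs'}$. Since $|f|\le1$ on the right half-plane, Cauchy's estimate gives $|f'(x)|\le1/x$ for $x>0$.

If $|\kappa_1-\kappa'|<1/n$, it follows that
$$|f(\lambda(m))-f(\lambda'(m))|\le \frac{|m|}{(2-\beta)n},\qquad |m|\ge2.$$
We have $f(\lambda'(m))=0$ for $3\le|m|\le\log n$, so these terms contribute $O(1/n)$ to $\Sigma_n$. The others contribute at most $n\sum_{j>\log n}(2/v)^j/j!\to0$.

By Lemma 7.1, there is an $n_0(\kappa')$ such that, for $n\ge n_0(\kappa')$ and $|\kappa_1-\kappa'|<1/n$,
$$\mathcal R_n\ge c(\log n)^{-2qs'}\ge(\log n)^{-A_n}.$$
For each $L$, the union of these intervals over all $\kappa'$ and all $n\ge L\vee n_0(\kappa')$ is open and dense in $(1,\infty)$. Intersect over $L$, remove the rationals, and apply Baire's theorem. $\square$

The results rely on a known curve and on positive jumps. They are asymptotic, and we make no claim about the performance of (4.1) at moderate sample sizes. We leave open how much of the gain survives when the curve has to be estimated.
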